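# Learning Edge Flux Intensity Coefficients in Prismatic Domains from Uniform Collocation Points: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singularity enriched physics-informed neural networks treat an edge singularity of the Poisson problem by training the Fourier coefficients of the edge flux intensity function together with a network. In experiments, only the first few coefficients are accurate. We determine how many can be learned, by any method, from the values of the source at $m$ independent uniform points. We consider one singular edge of a prism with Dirichlet ends, coefficients obeying an algebraic bound, and regular parts in the unit ball of $C^s$. Given $\epsilon>0$, let $s$ and then $m$ be sufficiently large. With high probability, the minimax error of the first $n\le N_*$ coefficients, relative to their a priori bound, is $m^{-(s/3)[(1-n/N_*)^{3/2}\pm\epsilon]}$, where $N_*$ is an explicit multiple of $(s^2m\log^2m)^{1/3}$. For $n\ge(1+\epsilon)N_*$, no method has a smaller worst-case error than returning zero, although the data are exact. Well-placed points recover a number of coefficients proportional to $m/s$. We also find the sampling threshold $m\asymp N^3\log N$ for a stable least-squares fit of $N$ coefficients, and the exact exponential rate of instability when $(m\log^2m)^{1/3}\ll N\ll m$.

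**AMS subject classifications.** 65N12, 65N35, 41A46

## 1. Introduction

Physics-informed neural networks (PINNs) [13] solve a partial differential equation by minimizing its residual at collocation points. Their accuracy suffers at corners and edges, where the solution has little regularity. Hu, Jin and Zhou [8] proposed the singularity enriched PINN (SEPINN), which adds the known singular functions to the network and trains their coefficients. Along an edge there are infinitely many such coefficients. The variant SEPINN-C keeps the first $N$, and is supported by a truncation estimate of order $N^{-1}$ [8, Theorem 3.3].

That estimate does not account for sampling, and the analysis of the empirical loss in [8] is two-dimensional. In the two three-dimensional Poisson experiments of [8], the learned coefficients deteriorate as their index grows, and the cause is left open. In this work, we show that uniform sampling forces such a deterioration in the worst case, for every method, and we compute its asymptotic form.

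### 1.1. Problem setting

Let $\Omega=\Omega_0\times(0,\pi)$, where the polygon $\Omega_0$ coincides in $\{r<2R\}$ with the sector $0<\theta<\omega<2\pi$. Consider

$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \partial_nu=0\ \text{ on }\Gamma_N,\tag{1.1}$$

where $\Gamma_D$ contains the top and bottom faces. Let $r^\lambda\phi(\theta)$ be a singular function of the edge $r=0$. Thus $0<\lambda<1$, and $\phi$ is $\sin\lambda\theta$ or $\cos\lambda\theta$, according to the boundary conditions. Let $\eta\in C^2$ equal $1$ on $[0,R]$ and $0$ on $[2R,\infty)$. The enrichment functions of [8], which come from [11], are

$$S_n=e^{-nr}\sin(nz)\,\eta(r)\,r^\lambda\phi(\theta),\qquad n\ge1 .$$

Fix $a\ge1$ with $a>\frac32-\lambda$, and an integer $s\ge3$. We study solutions

$$u=w+\sum_{n\ge1}\gamma_nS_n,\qquad w\in\mathcal W_s,\qquad \gamma\in\mathcal G:=\{\gamma:\ |\gamma_n|\le n^{-a}\text{ for all }n\}.$$

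Here $\mathcal W_s$ consists of the functions with $\|w\|_{C^s(\mathbb R^3)}\le1$ that satisfy the boundary conditions in (1.1). This is the favorable case for SEPINN-C, in which enrichment leaves a smooth remainder. After scaling and a reflection, it includes [8, Example 5.3].

The collocation points $X_1,\dots,X_m$ are independent and uniform in $\Omega$. For $r\le R$, the expected number of them within distance $r$ of the edge is $\mu r^2$, where

$$\mu=\frac{m\omega}{2|\Omega_0|}.$$

The closest earlier results fall into three groups.

- **(i)** For algebraic polynomials on an interval, insufficient sampling causes exponential instability [4, 12, 1, 18]. For one node density, Adcock, Platte and Shadrin [1] obtain an exponent of order $(N^3/m)^{1/2}$, without a sharp constant. Sufficient sampling rates for general spaces are given in [3]. Fractional powers of the noise level occur as minimax errors in analytic extrapolation [5].
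- **(ii)** Critical densities are known for the *complex* values of functions in Fock spaces, at deterministic [15] and random [9] points. The worst-case error given a random sample, which is our error criterion, is surveyed in [16].
- **(iii)** For neural solvers, [6] studies when an enrichment has a square integrable residual, and [10] designs sampling measures for random feature collocation.

To our knowledge, none of these works gives a lower bound or a minimax rate for edge coefficients.

### 1.2. Our contributions

- **(i)** For large $s$, we show that the number of learnable coefficients is
$$N_*=\tfrac12\big(\omega s^2m\log^2m/|\Omega_0|\big)^{1/3},$$
and we find the exponent of the minimax error of the first $n\le N_*$ of them (Theorem 4.4). The count is accurate to a factor $1\pm\epsilon$, and the exponent to $\epsilon s/3$, once $s\ge s_0(\epsilon)$ and $m$ is large. The same law holds for a known regular part and data with a sufficiently small error.
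- **(ii)** For the fit of $N$ coefficients in SEPINN-C, with the network fixed, we find the exact exponential rate of error amplification when $(m\log^2m)^{1/3}\ll N\ll m$ (Theorem 5.1). We also show that the threshold for stability is $m\asymp N^3\log N$ (Theorem 5.2).
- **(iii)** For large $s$, we construct $m$ points that recover $m/(4s)$ coefficients (Proposition 5.3). The cube root is therefore caused by uniform sampling.

Near the edge, the source involves only the *imaginary part* of an analytic function, so small data do not produce zeros that could be counted. The main step shows that a random real sample nevertheless acts as half of a zero. We combine this with two older ideas: the use of Jensen's formula in sampling theory, and the saturation of zeros in discrete extremal problems [14].

Section 2 fixes notation, and Section 3 proves the sampling estimates. Section 4 contains the error analysis, and Section 5 its consequences for SEPINN-C. Two quoted inequalities are stated in the appendix.

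## 2. Preliminaries

### 2.1. The SEPINN-C loss

Put $\psi_n=-\Delta S_n$ and $\psi_\gamma=\sum\gamma_n\psi_n$. Each $\psi_n$ is $\sin nz$ times a function of $(r,\theta)$. Since $r^\lambda\phi$ is harmonic,

$$\psi_n=(2\lambda+1)\,n\,r^{\lambda-1}\phi(\theta)e^{-nr}\sin nz\quad(r<R),\qquad |\psi_n|\le Cn\,r^{\lambda-1}e^{-nr}\quad\text{in }\Omega.\tag{2.1}$$

The $\psi_n$ are orthogonal and $\|\psi_n\|_{L^2(\Omega)}^2\asymp n^{2-2\lambda}$, so $f=-\Delta w+\psi_\gamma\in L^2(\Omega)$.

With $\|v\|_m^2=\frac{|\Omega|}m\sum_jv(X_j)^2$, SEPINN-C minimizes

$$\|\Delta\widehat w+f-\psi_\gamma\|_m^2+\text{boundary penalties on }\widehat w\tag{2.2}$$

over networks $\widehat w$ and $\gamma\in\mathbb R^N$. The penalties do not involve $\gamma$.

### 2.2. The minimax error

We measure errors by $|\gamma|_n=\max_{k\le n}k^a|\gamma_k|$, in two models.

- **(E) Exact data.** The values $f(X_j)$ are given, and $w\in\mathcal W_s$ is unknown. We set $\delta=m^{-s/3}$.
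- **(T) Data with a tolerance.** We have $w=0$, and each $f(X_j)$ is given with an error of at most $\delta$.

For given points, $\mathcal E_n$ is the least worst-case value of $|\widehat\gamma-\gamma|_n$ over all maps from data to estimates $\widehat\gamma$. The zero map shows that $\mathcal E_n\le1$.

Call $\gamma\in\mathcal G$ *invisible* if it is consistent with zero data. Then

$$\mathcal E_n=\sup\{|\gamma|_n:\ \gamma\text{ is invisible}\}.\tag{2.3}$$

Indeed, an invisible $\gamma$ cannot be distinguished from $-\gamma$. Conversely, half the difference of two sequences consistent with the same data is invisible. Hence returning the midpoint of the consistent values of each coefficient achieves (2.3).

### 2.3. Scales and the growth profile

For real $N>0$, set

$$\ell=(N/\mu)^{1/2},\qquad K=N\ell=\mu\ell^3 .$$

In Sections 3 and 4, $\epsilon>0$ is small, and we assume

$$A\log m\le K\le m/A .\tag{2.4}$$

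All constants may depend on $\Omega,\lambda,\eta,a$. An unsubscripted $C$ is independent of $\epsilon,s,m,N$. The constant $A$ is large depending on $\epsilon$, but not on $s$. The number $m$ is large depending on $\epsilon$ and $s$.

In particular, $m^{-1/3}\le\ell<\frac13\min(R,1)$ and $K\le N\le m$. Any fixed power of $m$ whose exponent is independent of $s$ is at most $e^{\epsilon K}$. "With high probability" means with probability $1-O_\epsilon(m^{-2})$.

For $\gamma\in\mathcal G\setminus\{0\}$, put $c_k=(2\lambda+1)k\gamma_k$, so that $|c_k|\le3$. With $\zeta=z+ir$, define

$$P(\zeta)=\sum_{k\ge1}c_ke^{ik\zeta},\qquad U(x)=\frac1K\log\max_{z\in\mathbb R}|P(z+i\ell x)| .$$

Then $\psi_\gamma=r^{\lambda-1}\phi\operatorname{Im}P$ for $r<R$, and $|P|$ is symmetric about the lines $z=0$ and $z=\pi$. The function $U$ is decreasing, and it is convex by the three circles theorem. Cauchy's estimate gives

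$$K^{-1}\log|c_k|\le U(x)+xk/N.\tag{2.5}$$

The extremal profile will turn out to be $v_0(x)=-x+x^3/3$. It satisfies

$$v_0(x)+x(1-y^2)=-\tfrac23y^3+\tfrac13(x-y)^2(x+2y).\tag{2.6}$$

Let $(r_j,\theta_j,z_j)$ be the coordinates of $X_j$. We call $\gamma$ *$\beta$-hidden on an interval $I$* if, for each $z_0\in[0,\pi]$, some real polynomial $q$ on $\mathbb R^3$ of degree at most $s$ satisfies

$$|q(X_j)+\psi_\gamma(X_j)|\le e^{\beta K}\quad\text{whenever } r_j/\ell\in I\text{ and }|z_j-z_0|\le\ell .$$

In model (T), we take $s=3$ in this definition.

## 3. Random sampling near the edge

### 3.1. Local estimates

Let $\mathcal T_s$ be the space of real trigonometric polynomials in $\theta$ of degree at most $s$. A *local sample* over a disc $D\subset\mathbb C$ consists of i.i.d. points $Y_1,\dots,Y_J$ in $D\times(0,\omega)$ whose density is at most twice the uniform one.

Suppose that $D\subset\{0<z<\pi,\ 0<r<R\}$ has radius $\rho$ and center at height $r_D$. The number of collocation points over $D$ is binomial with mean $2\mu r_D\rho^2$. Conditionally on there being at least $J$, the first $J$ form a local sample.

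The first lemma uses a sample compression argument, as in learning theory [7].

**Lemma 3.1.** *Let $0<\tau<1$ and $\alpha(\tau)=\frac14(2e)^{-1/\tau}$. Let $V$ be a fixed real space of continuous functions $v=q(\zeta,\theta)+\phi(\theta)g(\zeta)$ with $q(\zeta,\cdot)\in\mathcal T_s$, and let $\dim V\le(1-\tau)J$. With probability at least $1-e^{-J}$ over a local sample, there is $E\subset D$ with $|E|\ge\alpha(\tau)|D|$ and*

$$\sup_E|g|\le C_{s,\tau}J\max_j|v(Y_j)|\qquad\text{for all }v\in V .$$

*Proof.* Write $\alpha=\alpha(\tau)$. For $I\subset\{1,\dots,J\}$, let $E_I$ be the set of $Y$ such that $|v(Y)|\le\sum_{i\in I}|v(Y_i)|$ for all $v\in V$. Among the evaluation functionals at the $Y_j$, choose a basis of their span with maximal volume. Its index set $I$ has $|I|\le(1-\tau)J$, and by Cramer's rule every $Y_j$ lies in $E_I$.

Now fix any $I$ with $|I|\le(1-\tau)J$ and condition on its points. If $E_I$ has probability less than $4\alpha$, then it contains all the other points with probability at most $(4\alpha)^{\tau J}=(2e)^{-J}$. There are at most $2^J$ sets $I$. So, outside an event of probability $e^{-J}$, the chosen $E_I$ has probability at least $4\alpha$, and hence relative volume at least $2\alpha$.

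Let $E$ consist of those $\zeta$ over which the fiber of $E_I$ has length at least $\alpha\omega$. By Fubini's theorem, $|E|\ge\alpha|D|$. It remains to show that

$$|t|\le C_{s,\tau}\sup_F|q+t\phi|\qquad\text{for }t\in\mathbb R,\ q\in\mathcal T_s,\ F\subset(0,\omega),\ |F|\ge\alpha\omega .$$

Since $\lambda\notin\mathbb Z$, we have $\phi\notin\mathcal T_s$. If the bound failed, compactness of the unit sphere in $\mathcal T_s\oplus\mathbb R\phi$ would give a nonzero analytic function vanishing on a set of positive measure. ∎

The next lemma makes precise the statement that a sample acts as half of a zero.

**Lemma 3.2.** *For $0<\tau<\frac1{10}$ and $B\ge1$, there is $L=L(\tau,B)\ge1$ with the following property. Let $J\ge J_0(\tau,B,s)$, fix $\nu\ge LJ$, and let $Y_j=(\xi_j,\theta_j)$, $j\le J$, be a local sample over the unit disc $\mathbb D$. Fix a real space $\mathcal Q$ of continuous functions with $q(\xi,\cdot)\in\mathcal T_s$ and $\dim\mathcal Q\le(s+1)^3$. With probability at least $1-e^{-J/2}$,*

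$$\max_j|q(Y_j)+\phi(\theta_j)\operatorname{Im}G(\xi_j)|\ge e^{-2\nu}\tag{3.1}$$

*for all $q\in\mathcal Q$ and all functions*

$$G(\xi)=e^{i\nu\xi+H(\xi)}\prod_{l=1}^Z(\xi-p_l),\qquad Z\le\frac{(1-\tau)J}2,\quad|p_l|\le2,$$

*where $H$ is analytic and $|H|\le BJ$ in $|\xi|<1+2\tau$.*

*Proof.* Put $b=\frac\tau8\log(1+\tau)$, $\alpha=\alpha(\tau/2)$ and $\sigma=b\alpha/16$.

*Step 1: a finite family of linear spaces.* Truncate the Taylor series of $H$ at degree $O_{\tau,B}(\log J)$. Round its coefficients, in the variable $\xi/(1+\tau)$, to a grid of mesh $1/J$. This gives a polynomial $H_0$ with $|H-H_0|\le1$ for $|\xi|\le1+\tau$. Also round each $p_l$ to a point $p_l'\in\sigma(\mathbb Z+i\mathbb Z)$ within distance $\sigma$. There are at most $\exp(O_{\tau,B}(\log^2J))$ choices of $H_0$ and the multiset $\{p'_l\}$.

For each choice, define

$$W=|e^{i\nu\xi+H_0}|\prod_l(|\xi-p'_l|+\sigma),$$

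$$V=\Big\{W^{-1}\big(q+\phi\operatorname{Im}(e^{i\nu\xi+H_0}Q)\big):\ q\in\mathcal Q,\ Q\in\mathbb C[\xi],\ \deg Q\le(\tfrac12-\tfrac{3\tau}8)J\Big\}.$$

For large $J$, we have $\dim V\le(1-\tau/2)J$. With probability at least $1-e^{-J/2}$, the conclusion of Lemma 3.1 holds for all these spaces. We work on this event and suppose that (3.1) fails.

*Step 2: $\operatorname{Im}G$ is small on a set of fixed area.* On $\mathbb D$, we have $W\ge e^{-\nu-BJ-1}\sigma^J$. Hence $e^{-2\nu}\le e^{-bJ}W$, provided that $L\ge B+2+\log(1/\sigma)$.

Replace the factor $e^{H-H_0}$ in $G$ by its Taylor polynomial of degree $\lfloor\tau J/8\rfloor$, and call the result $\widetilde G$. Then $|G-\widetilde G|\le C_\tau e^{-bJ}W$ on $\mathbb D$, and $(q+\phi\operatorname{Im}\widetilde G)/W\in V$. For large $J$, Lemma 3.1 gives

$$|\operatorname{Im}G|\le e^{-3bJ/4}W\quad\text{on a set of area at least }\pi\alpha .$$

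*Step 3: $|G|$ is rarely small.* We have

$$0\le\log\frac{eW}{|G|}\le2+\sum_l\frac{2\sigma}{|\xi-p_l|}.$$

Since $\int_{\mathbb D}|\xi-p|^{-1}\le2\pi$ for every $p$, the right side has integral at most $2\pi(1+\sigma J)$. By Markov's inequality, the set where $|G|<e^{-bJ/2}W$ has area at most $\pi\alpha/2$ for large $J$. Thus, with $\vartheta=e^{-bJ/4}$, the set

$$E'=\{\xi\in\mathbb D:\ |\sin\arg G(\xi)|\le\vartheta\}$$

has area at least $\pi\alpha/2$.

*Step 4: the phase turns too fast for this.* On a horizontal chord avoiding the zeros, let $\varphi$ be a continuous branch of $\arg G$. Write $\varphi'=\nu+h$. Then $|h|\le|H'|+\sum_l|\xi-p_l|^{-1}$, so $\int_{\mathbb D}|h|\le C_1J$ with $C_1=C_1(\tau,B)$.

An interval of length $d$ meets $\{|\sin|\le\vartheta\}$ in measure at most $\vartheta(d+\pi)$. A change of variables on the chord therefore gives

$$\nu\int1_{E'}\le\Big|\int1_{E'}\varphi'\Big|+\int|h|\le\vartheta\Big(2\nu+\int|h|+\pi\Big)+\int|h| .$$

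Integrating over the chords yields $|E'|\le11\vartheta+2C_1/L$. For $L\ge8C_1/(\pi\alpha)$ and large $J$, this contradicts Step 3. ∎

### 3.2. A comparison principle

We now show that the profile of a hidden sequence must be low wherever its curvature falls below $2x$. Part (ii) handles nearly flat profiles, for which the phase argument is unavailable.

**Proposition 3.3.** *Under (2.4), the following hold with high probability, simultaneously for all $\gamma\in\mathcal G\setminus\{0\}$ and $\beta\in\mathbb R$.*

*(i) Let $x_0,t\in[\epsilon,1]$ and $I=[x_0-\epsilon^2,x_0+\epsilon^2]$. If $\gamma$ is $\beta$-hidden on $I$ and*

$$U(x)\le U(x_0)-t(x-x_0)+(1-\epsilon)x_0(x-x_0)^2\qquad(x\in I),\tag{3.2}$$

*then $U(x_0)\le\beta+\epsilon$.*

*(ii) If $\gamma$ is $\beta$-hidden on $[1,3]$ and $U(3)\ge U(1)-8\epsilon$, then $U(1)\le\beta+C\epsilon$.*

*Proof of (i).* We choose constants depending only on $\epsilon$, in the following order. First $\tau=\epsilon/40$, then a large $T$ in Step 1, then $B$ in Step 2, then $L=L(\tau,B)$, and finally

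$$\kappa=\min\{\tau\epsilon/T,\ \epsilon/(3L)\}.$$

Set $\rho=\kappa\ell$ and $r_0=\ell x_0$. Let $\zeta_0=z_0+ir_0$ maximize $|P|$ on its horizontal line, with $z_0\in[0,\pi]$. By (3.2), the function $F(\zeta)=e^{-itN(\zeta-\zeta_0)}P(\zeta)/P(\zeta_0)$ satisfies

$$F(\zeta_0)=1,\qquad\log|F(\zeta)|\le(1-\epsilon)\mu r_0(\operatorname{Im}\zeta-r_0)^2\quad\text{for }|\zeta-\zeta_0|\le5T\rho.\tag{3.3}$$

*Step 1: a disc with few zeros.* Jensen's formula gives

$$\sum_{P(p)=0}\log^+\frac{T\rho}{|p-\zeta_0|}\le\tfrac12(1-\epsilon)\mu r_0T^2\rho^2 .$$

Let $Z(\zeta)$ count the zeros within distance $(1+4\tau)\rho$ of $\zeta$, and put $\chi(\zeta)=\log^+\frac{T\rho}{|\zeta-\zeta_0|+2\rho}$. It follows that

$$\int_{\mathbb C} Z\chi\le(1+4\tau)^2(1-\epsilon)\mu r_0\rho^2\cdot\tfrac\pi2T^2\rho^2 .$$

Let $\Sigma=\{\zeta:\operatorname{dist}(\operatorname{Re}\zeta,\pi\mathbb Z)\ge2\rho\}$. The support of $\chi$ meets at most one excluded strip. Rescale by $T\rho$ and use $\int_{\mathbb C}\log^+(1/|\zeta|)=\pi/2$. This gives $\int_\Sigma\chi\ge(1-\tau)\frac\pi2T^2\rho^2$ for $T$ large depending on $\tau$. Hence some $\zeta'\in\Sigma$ with $|\zeta'-\zeta_0|\le(T-2)\rho$ satisfies

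$$Z(\zeta')\le(1-\epsilon/2)\mu r_0\rho^2 .$$

By reflection, we may assume that $0<\operatorname{Re}\zeta'<\pi$. Move $\zeta'$ by at most $\tau\rho$ to a point $\zeta_D$ of the grid $\tau\rho(\mathbb Z+i\mathbb Z)$. The disc $D$ with center $\zeta_D$ and radius $\rho$ lies in $0<z<\pi$. The height $r_D$ of its center satisfies $|r_D-r_0|\le\tau r_0$.

Put $J=\lceil2(1-\tau)\mu r_D\rho^2\rceil$. Then

$$\epsilon\kappa^2K\le\mu r_0\rho^2\le J\le3\kappa^2K,$$

and $P$ has at most $(1-\tau)J/2$ zeros within distance $(1+3\tau)\rho$ of $\zeta_D$.

*Step 2: factorization.* Regard $F$ as a function of $\xi=(\zeta-\zeta_D)/\rho$, and let $\xi_0$ correspond to $\zeta_0$, so that $|\xi_0|\le T$. In this step, $O(\cdot)$ depends only on $\tau$ and $T$.

By (3.3), $\log|F|\le25T^2J$ for $|\xi-\xi_0|\le5T$. By Jensen's formula, $F$ has $O(J)$ zeros in $|\xi-\xi_0|\le4T$. Let $\Pi$ be the monic polynomial with these zeros. The harmonic function $\log|F/\Pi|$ is at most $O(J)$ on that disc by the maximum principle, and it is at least $-O(J)$ at $\xi_0$. Harnack's inequality bounds its modulus by $O(J)$ on $|\xi|\le2$.

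On $|\xi|\le1+\frac52\tau$, each factor of $\Pi$ whose zero satisfies $|p|\ge1+3\tau$ has modulus between $\tau/2$ and $7T$. Therefore

$$F=e^H\prod_{|p_l|<1+3\tau}(\xi-p_l)$$

with $|\operatorname{Re}H|=O(J)$ on this disc. Choose $|\operatorname{Im}H(0)|\le\pi$. The Borel–Carathéodory inequality then gives $|H|=O(J)$ for $|\xi|\le1+2\tau$.

Set $\nu=\lceil tN\rho\rceil$, so that $LJ\le\epsilon\kappa K\le\nu\le2\kappa K$. Absorb a constant phase and the factor $e^{i(tN\rho-\nu)\xi}$ into $H$. We obtain

$$P(\zeta_D+\rho\xi)=c\,G(\xi),\qquad c\ge|P(\zeta_0)|e^{-T\kappa K},$$

where $G$ is as in Lemma 3.2, with $B$ depending only on $\tau$ and $T$.

*Step 3: conclusion.* The pair $(\zeta_D,\nu)$ ranges over a deterministic set of $O_\epsilon(m^2)$ elements, and $J$ is determined by $\zeta_D$. For each pair, apply the binomial Chernoff bound and Lemma 3.2 with $\mathcal Q=\{r^{1-\lambda}q:\deg q\le s\}$. Except with probability $e^{-c_\epsilon K}$, there are at least $J$ points over $D$ and (3.1) holds.

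For large $A$, this holds for all pairs with high probability. Since $r^{1-\lambda}\le1$ on $D$, we conclude that

$$e^{\beta K}\ge ce^{-2\nu}\ge e^{KU(x_0)-(T+4)\kappa K}\ge e^{K(U(x_0)-\epsilon)} .$$

*Proof of (ii).* Let $g=\operatorname{Im}P$ and $M=e^{KU(1)}$. Let $\zeta_0$ maximize $|g|$ on the line $r=2\ell$, with real part in $[0,\pi]$. Then $|c_k|e^{-2k\ell}\le2|g(\zeta_0)|$ for all $k$, so $e^{KU(3)}\le2|g(\zeta_0)|/\ell$. Consequently

$$|g(\zeta_0)|\ge Me^{-9\epsilon K}.$$

Put $C_0=72/\alpha(\frac12)$, $\kappa_0=1/(3eC_0)$ and $\rho=\kappa_0\ell$. Consider the discs of radius $\rho$ centered in $\rho\mathbb Z+2i\ell$ and contained in $0<z<\pi$. One of them, $D$, lies in $|\zeta-\zeta_0|\le3\rho$. On the latter disc, the Taylor polynomial of $P$ at $\zeta_0$ of degree $d=\lceil10\epsilon K\rceil$ has error at most $M(3\kappa_0)^d$.

Apply Lemma 3.1 with $\tau=\frac12$ and $J=\lceil\kappa_0^2K\rceil$ to the space

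$$\{r^{1-\lambda}q+\phi\operatorname{Im}Q:\ \deg q\le s,\ Q\in\mathbb C[\zeta],\ \deg Q\le d\}.$$

Its dimension is at most $J/2$ if $\epsilon\le\kappa_0^2/50$. With high probability, every disc in the family has at least $J$ points over it and satisfies the conclusion of the lemma. The Remez inequality (Lemma A.1) now yields

$$Me^{-9\epsilon K}\le|g(\zeta_0)|\le C_sJ\big(C_0^de^{\beta K}+e^{-d}M\big).$$

Since $C_sJ\le m^2\le\frac12e^{\epsilon K}$, the last term can be absorbed on the left. This proves (ii). ∎

## 4. Error analysis

We compare $U$ with

$$v(x)=-x+(1-2\epsilon)x^3/3 .$$

On $[0,1]$, we have $|v-v_0|\le\epsilon$ and $-1\le v'\le-2\epsilon$. Moreover, for $x_0\ge\epsilon$ and $|x-x_0|\le\epsilon^2$,

$$v(x)\le v(x_0)+v'(x_0)(x-x_0)+(1-\epsilon)x_0(x-x_0)^2.\tag{4.1}$$

The first lemma gives the upper bound.

**Lemma 4.1.** *Under (2.4), with high probability, every $\gamma\in\mathcal G$ that is $(-\frac23+\epsilon)$-hidden on $[\epsilon/2,3]$ satisfies*

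$$|\gamma|_n\le\exp\Big(K\big[-\tfrac23(1-n/N)^{3/2}+C\epsilon\big]\Big),\qquad1\le n\le N .$$

*Proof.* Assume that $\gamma\ne0$. Since $|c_k|\le3$, we have $U(\epsilon)\le K^{-1}\log(3/(\epsilon\ell))\le\epsilon$. Let $x_0$ maximize $U-v$ on $[\epsilon,1]$. There are three cases.

- If $x_0\le2\epsilon$, then $U(x_0)-v(x_0)\le3\epsilon$.
- If $2\epsilon<x_0<1-\epsilon$, then (4.1) implies (3.2). Proposition 3.3(i) gives $U(x_0)\le-\frac23+2\epsilon$.
- If $x_0\ge1-\epsilon$, the left derivative of $U$ at $x_0$ is at least $v'(x_0)\ge-4\epsilon$. By convexity, $U'\ge-4\epsilon$ to the right of $x_0$. Proposition 3.3(ii) gives $U(x_0)\le U(1)+4\epsilon^2\le-\frac23+C\epsilon$.

Since $v_0\ge-\frac23$ on $[0,1]$, in each case $U\le v_0+C\epsilon$ on $[\epsilon,1]$. For $k\le n$, apply (2.5) and (2.6) with $y=(1-k/N)^{1/2}$ and $x=\max(y,\epsilon)$. The factor $k^a$ is at most $e^{\epsilon K}$. ∎

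For the lower bound, we take any finite series that vanishes at the points nearest to the edge. Proposition 3.3 forces it to have the extremal profile.

**Lemma 4.2.** *Under (2.4), with high probability, there is $\gamma$ supported in $[1,N]$ with*

$$|\gamma|_N=1,\qquad\max_j|\psi_\gamma(X_j)|\le e^{(-2/3+C\epsilon)K},$$

$$|\gamma|_n\ge\exp\Big(K\big[-\tfrac23(1-n/N)^{3/2}-C\sqrt\epsilon\,\big]\Big)\quad\text{for }C\sqrt\epsilon\,N\le n\le N .$$

*Proof.* Put $x_1=1-3\epsilon$. The number of points with $r_j\le x_1\ell$ has mean $x_1^2N\le(1-5\epsilon)N$, so it is at most $(1-4\epsilon)N$ with high probability. Hence there is $\gamma\neq0$, supported in $[3\epsilon N,N]$, such that $\psi_\gamma$ vanishes at all these points.

Normalize it by $|\gamma|_N=1$. Then $\gamma\in\mathcal G$ and $|U(0)|\le\epsilon$. By the maximum principle, all slopes of $U$ lie in $[-1,-3\epsilon]$. Thus $\Phi=U-v$ satisfies

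$$-x^2\le\Phi'(x)\le1-(1-2\epsilon)x^2\quad\text{a.e. on }[0,1].\tag{4.2}$$

We claim that on any subinterval of $[\epsilon,x_1]$, the function $\Phi$ exceeds its chord by at most $2\epsilon^2$. The difference between $\Phi$ and the chord is $2$-Lipschitz and vanishes at both ends. If the claim failed, its maximum would be attained at a point $x_0$ more than $\epsilon^2$ from both ends. There $U$ would be touched from above by $v$ plus an affine function, with a slope necessarily in $[-1,-3\epsilon]$. By (4.1), condition (3.2) would hold. But $\gamma$ is $\beta$-hidden on $[\epsilon,x_1]$ for every $\beta$, which contradicts Proposition 3.3(i).

Apply the claim on $[\epsilon,x]$ at the point $2\epsilon$, where $2\epsilon\le x\le x_1$. With (4.2), it shows that this chord has slope at least $-3\epsilon$. Next apply it on $[\epsilon,x_1]$ at the point $x_1-\epsilon$. It shows that this chord has slope at most $12\epsilon$. These bounds, the claim and (4.2) give $|\Phi-\Phi(\epsilon)|\le C\epsilon$ on $[0,1]$. Therefore

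$$|U-v_0|\le C\epsilon\quad\text{on }[0,1].\tag{4.3}$$

At the points with $r_j>x_1\ell$, (2.1) and (2.5) give $|\psi_\gamma(X_j)|\le Cm^2e^{KU(x_1)}$. With (4.3), this proves the bound on the sampled values.

Finally, for each $x\in[0,1]$ there is $k\le N$ with $|c_k|e^{-k\ell x}\ge e^{KU(x)}/N$. Put $y=(1-k/N)^{1/2}$. By (4.3), (2.6), and (2.5) applied at $y$,

$$-\tfrac23y^3+\tfrac13(x-y)^2(x+2y)-C\epsilon\le K^{-1}\log|c_k|\le-\tfrac23y^3+C\epsilon .$$

Since $(x^2-y^2)^2\le2(x-y)^2(x+2y)$, it follows that $|x^2-y^2|\le C_2\sqrt\epsilon$ for a constant $C_2$. Choose $x^2=1-n/N+C_2\sqrt\epsilon$. Then $n-2C_2\sqrt\epsilon N\le k\le n$, and the left inequality gives the bound on $|\gamma|_n$. ∎

Next we show that a smooth regular part can cancel small sampled values exactly.

**Lemma 4.3.** *For every integer $p\ge2$, there is $C_p$, independent of $s$, with the following property. For $m\ge m_0(p,s)$, with probability $1-O_p(m^{-2})$, every $y\in\mathbb R^m$ with*

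$$\max_j|y_j|\le m^{-s/3-s/p-C_p}$$

*has the form $y_j=\Delta w(X_j)$ for some $w\in\mathcal W_s$.*

*Proof.* Let $h=m^{-1/3-1/p}$. The probability that some point has $p$ others within distance $h$ is at most $m(Cmh^3)^p=C^pm^{-2}$. Outside a further event of probability $O(m^{-2})$, all mutual distances are at least $m^{-2}$, and all distances to the planes of the faces are at least $m^{-3}$.

Let $\Pi$ be the product of the signed distances to these planes, and let $F$ be their number. Take $\chi\in C_c^\infty(\{|x|<1\})$ with $\chi(0)=1$, and define

$$w_j(x)=\frac{|x-X_j|^2}6\,\chi\Big(\frac{x-X_j}h\Big)\frac{\Pi(x)^2}{\Pi(X_j)^2}\prod_{0<|X_i-X_j|\le h}\frac{|x-X_i|^4}{|X_j-X_i|^4}.$$

Then $\Delta w_j(X_i)$ is $1$ for $i=j$ and $0$ otherwise. Both $w_j$ and $\nabla w_j$ vanish on $\partial\Omega$. Moreover, $\|w_j\|_{C^s}\le C_{s,p}h^{-s}m^{8p+6F}$. Take $w=\sum_jy_jw_j$ and $C_p=8p+6F+2$. ∎

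The three lemmas combine to give the main result.

**Theorem 4.4.** *For every $\epsilon\in(0,1)$, there is $A$ with the following property. In model (E), let $s\ge3A$ and $m\ge m_0(\epsilon,s)$. In model (T), let $e^{-m/A}\le\delta\le m^{-A}$ and $m\ge m_0(\epsilon)$. Define*

$$N_*=\Big(\tfrac94\,\mu\log^2\tfrac1\delta\Big)^{1/3}.$$

*Then, with probability at least $1-1/m$,*

$$\delta^{(1-n/N_*)^{3/2}+\epsilon}\le\mathcal E_n\le\delta^{(1-n/N_*)^{3/2}-\epsilon}\qquad\text{for all }1\le n\le N_*,$$

$$\mathcal E_n=1\qquad\text{for all }n\ge(1+\epsilon)N_* .$$

*Proof.* It suffices to prove this for small $\epsilon$, with $C\sqrt\epsilon$ in place of $\epsilon$ in the conclusions. Take $N=N_*$, so that $\delta=e^{-2K/3}$. After enlarging $A$, condition (2.4) holds for both $N$ and $N'=(1+\sqrt\epsilon)N$.

*Upper bound.* By (2.3) and Lemma 4.1, we need only show that every invisible $\gamma$ is $(-\frac23+\epsilon)$-hidden on $[\epsilon/2,3]$. In model (T), take $q=0$. In model (E), we have $\psi_\gamma(X_j)=\Delta w(X_j)$ for some $w\in\mathcal W_s$. Let $q$ be the Taylor polynomial of $-\Delta w$ of degree $s-3$ at the edge point of height $z_0$. Since $\ell^3=s\log m/(2\mu)$, its error at the relevant points is at most

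$$C_s\ell^{s-2}\le m^{1-s/3}\le e^{(-2/3+\epsilon)K}.$$

*Lower bound.* In both models, $\gamma\in\mathcal G$ is invisible if

$$\max_j|\psi_\gamma(X_j)|\le e^{-(2/3+3\epsilon)K}.\tag{4.4}$$

For (E), this follows from Lemma 4.3 with $p=\lceil1/\epsilon\rceil$, because $K=\frac s2\log m$ and we may assume that $s\ge2C_p/\epsilon$.

The sequence from Lemma 4.2 satisfies (4.4) after multiplication by $e^{-C\epsilon K}$. This gives the lower bound for $n\ge C\sqrt\epsilon N$. For smaller $n$, take $\gamma_1=e^{-(2/3+4\epsilon)K}$ and all other coefficients zero. This sequence satisfies (4.4) by (2.1), since $\min_jr_j\ge m^{-3}$ with high probability.

Finally, apply Lemma 4.2 with $N'$, for which $K'=(1+\sqrt\epsilon)^{3/2}K$. For small $\epsilon$, we have $(\frac23-C\epsilon)K'\ge(\frac23+3\epsilon)K$. The resulting sequence therefore satisfies (4.4) without rescaling, and it has $|\gamma|_{N'}=1$. ∎

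**Remark 4.1.** The classes $\mathcal W_s$ decrease with $s$. Hence, for *every* $s\ge3$ and large $m$, we have $\mathcal E_n=1$ for $n\ge C_s(m\log^2m)^{1/3}$, with probability at least $1-1/m$. This applies to every architecture, penalty and optimizer that accesses $f$ only at the collocation points.

**Remark 4.2.** The ambiguity also occurs for a source fixed before sampling. Suppose that $(w,\gamma)\in\frac12(\mathcal W_s\times\mathcal G)$. Adding or subtracting half of the last pair constructed above gives two admissible solutions with exactly the same data. For some $k\le(1+\epsilon)N_*$, their $k$th coefficients differ by $k^{-a}$.

## 5. Consequences for SEPINN-C

### 5.1. Stability of the coefficient fit

Let $N$ be an integer. For a fixed network, minimizing (2.2) over $\gamma\in\mathbb R^N$ is a linear least-squares problem. An error in $\Delta\widehat w+f$, measured in $\|\cdot\|_m$, reaches the first $n$ coefficients with the worst-case amplification factor

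$$\Lambda_{n,N}=\sup_{0\ne\gamma\in\mathbb R^N}\frac{|\gamma|_n}{\|\psi_\gamma\|_m}.$$

**Theorem 5.1.** *For every $\epsilon>0$, there is $A$ such that the following holds for large $m$ and $A(m\log^2m)^{1/3}\le N\le m/A$. With probability at least $1-1/m$, for all $1\le n\le N$,*

$$\Big|\log\Lambda_{n,N}-\frac2{3\sqrt\mu}\big(N^{3/2}-(N-n)^{3/2}\big)\Big|\le\epsilon\,\frac{N^{3/2}}{\sqrt\mu}.$$

*Proof.* Since $K=N^{3/2}/\sqrt\mu$, it suffices to obtain an error $C\sqrt\epsilon K$ for small $\epsilon$. Replacing $\|\cdot\|_m$ by the maximum over the points costs only a factor $C\sqrt m$. The lower bound follows from Lemma 4.2, and from the single mode $\psi_1$ when $n<C\sqrt\epsilon N$.

For the upper bound, let $N'$ and $K'$ be as in the preceding proof, and put $\delta'=e^{-2K'/3}$. Scale a nonzero $\gamma\in\mathbb R^N$ so that

$$\max\big\{|\gamma|_N,\ \max_j|\psi_\gamma(X_j)|/\delta'\big\}=1 .$$

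Lemma 4.1, applied with $N'$, gives $\log|\gamma|_N\le(-c\epsilon^{3/4}+C\epsilon)K'<0$. Therefore $\max_j|\psi_\gamma(X_j)|=\delta'$. The bound of that lemma on $|\gamma|_n$ completes the proof. ∎

The next result locates the onset of instability. Put

$$\Theta_N=\sup_{0\ne\gamma\in\mathbb R^N}\frac{\|\psi_\gamma\|_{L^2(\Omega)}}{\|\psi_\gamma\|_m}.$$

Part (i) follows the method of [3], with a truncation because the $\psi_n$ are unbounded.

**Theorem 5.2.** *(i) If $N\ge2$ and $m\ge CN^3\log N$, then $\Theta_N\le2$ with probability at least $1-1/N$.*

*(ii) If $N\to\infty$ and $m=o(N^3\log N)$, then $\Theta_N\to\infty$ in probability.*

*Proof.* (i) By (2.1), for small $c>0$, each $\psi_n$ with $n\le N$ has at least half of its squared norm in $\{r\ge c/N\}$. The $\psi_n$ remain orthogonal on this set, and there

$$\sum_{n\le N}\frac{\psi_n^2}{\|\psi_n\|_{L^2}^2}\le Cr^{2\lambda-2}\sum_{n\ge1}n^{2\lambda}e^{-2nr}\le Cr^{-3}\le CN^3 .$$

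Apply Lemma A.2 to the empirical Gram matrix of the functions $1_{\{r\ge c/N\}}\psi_n/\|\psi_n\|_{L^2}$.

(ii) Fix a large $t$. Choose $J\asymp N/t$ disjoint boxes

$$Q_i=\Omega\cap\{r<t/N,\ |z-y_i|<t/N\},\qquad y_i\in[\pi/4,3\pi/4].$$

Each is empty with the same probability $p=(1-O(t^3N^{-3}))^m=N^{-o(1)}$. These events are pairwise negatively correlated, and $Jp\to\infty$. By Chebyshev's inequality, at least $Jp/2$ boxes are empty with probability tending to one.

Let $\psi^{(i)}=\sum_{N/2<n\le N}n^{-1}\sin(ny_i)\psi_n$. Its squared norm is of order $N^{1-2\lambda}$. By orthogonality and (2.1), the region $r\ge t/N$ carries a fraction at most $C/t$ of it. For $r<t/N$, summing geometric series gives

$$|\psi^{(i)}|\le Cr^{\lambda-1}e^{-Nr/2}/|z-y_i| .$$

So the whole complement of $Q_i$ carries a fraction at most $C/t$.

Consequently, given that $Q_i$ is empty, the ratio $\|\psi^{(i)}\|_m^2/\|\psi^{(i)}\|_{L^2}^2$ has mean at most $C/t$. By Markov's inequality, the sum of these ratios over the empty boxes is at most $Jp/\sqrt t$, except with probability $C/\sqrt t$. Hence $\Theta_N^2\ge\sqrt t/2$ with probability at least $1-C/\sqrt t-o(1)$. Since $t$ is arbitrary, (ii) follows. ∎

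**Remark 5.1.** In [8, Example 5.3], $m=10^4$ and $N=20$. In our normalization, $\mu=m/(4\pi)$, so $K=1$ corresponds to $\mu^{1/3}\approx9$ modes. The coefficients reported there have relative errors below $6\%$ for $1\le n\le6$, and above $50\%$ for $12\le n\le20$. This agrees in scale with our results. Our theorems are asymptotic, however, and optimization error may also contribute to that experiment.

### 5.2. Points placed near the edge

**Proposition 5.3.** *For every $s\ge3$ and large $m$, there is a set of at most $m$ points for which, in model (E),*

$$\mathcal E_n\le m^{a+2-s/2}\qquad\text{for all }n\le m/(4s).$$

*Proof.* Since $\phi\notin\mathcal T_{s-3}$, there is a linear combination of evaluations at $2s-4$ angles $\theta_i\in(0,\omega)$ that annihilates $\mathcal T_{s-3}$ and takes the value $1$ on $\phi$. Put $J=\lceil m/(2s)\rceil$ and $h=s\log m/J$. Use the points $(r,\theta,z)=(h,\theta_i,j\pi/J)$ with $1\le j<J$.

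Let $\gamma$ be invisible, with regular part $w$. Expand $\Delta w$ to degree $s-3$ about the edge point of height $j\pi/J$, and apply the linear combination. This gives

$$|\operatorname{Im}P(j\pi/J+ih)|\le C_sh^{s-2}.$$

For $k\le J/2$, the discrete sine transform of these values equals $c_ke^{-kh}$ plus aliased terms with indices greater than $J$. The aliased terms sum to at most $3e^{-Jh}/h$ in modulus. Thus

$$|c_k|\le m^{s/2}\big(C_sh^{s-2}+3m^{-s}/h\big)\le m^{3-s/2}.$$

The result follows from (2.3) and $k^a|\gamma_k|\le m^{a-1}|c_k|$. ∎

## 6. Conclusions

We have determined how far the edge enrichment of SEPINN-C can be carried with uniform collocation points. For regular parts of sufficiently high finite smoothness, the number of learnable coefficients has order $(m\log^2m)^{1/3}$. Up to an error that vanishes as $s$ grows, the first $n$ coefficients retain the fraction $(1-n/N_*)^{3/2}$ of the available digits. Raising the truncation level or enlarging the network cannot improve this worst-case bound, whereas moving points toward the edge makes the count linear in $m$.

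Several questions remain open. First, we have not determined the sharp constant for a fixed small $s$, or the law for analytic regular parts. Second, Neumann ends, curved edges and polyhedral vertices are not covered. Third, our results concern the information in the data and the conditioning of the loss, and do not say which of the indistinguishable solutions an optimizer selects.

## Appendix A. Technical preliminaries

**Lemma A.1** (Remez inequality [2]). *Let $D\subset\mathbb R^2$ be a disc, and let $E\subset D$ have positive area. Every real polynomial $Q$ of degree at most $d$ satisfies*

$$\sup_D|Q|\le(8|D|/|E|)^d\sup_E|Q| .$$

**Lemma A.2** (a case of the matrix Chernoff bound [17, Theorem 1.1]). *Let $M_j$ be independent positive semidefinite $N\times N$ matrices with $\|M_j\|\le b$ and $\sum_j\mathbb EM_j\succeq\frac12I$. Then $\sum_jM_j\succeq\frac14I$ with probability at least $1-Ne^{-1/(16b)}$.*
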